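# Accelerated Regularized Newton Methods for Composite Convex Functions with Thin Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of the sum of a convex function with $\nu$-Hölder continuous Hessian and a simple closed convex function. If $H$ is the Hölder constant and $R$ bounds the initial distance to a solution, the worst-case number of oracle calls needed for accuracy $\epsilon$ is of order $(HR^{2+\nu}/\epsilon)^{2/(4+3\nu)}$. We show that $R$ can be replaced by the thickness of a level set. Suppose that the points with residual at most $\Delta$ lie within distance $w\le R$ of an affine subspace of dimension $s$. Then our method reduces a valid bound $\Delta$ on the residual by a constant factor in
$$\tilde{\mathcal O}\Big((s+1)\big[1+(Hw^{2+\nu}/\Delta)^{2/(4+3\nu)}\big]\Big)$$
oracle calls, where $R$ enters only through logarithms. The method is given $R$, but it knows none of $\nu$, $H$, $s$, $w$, or the subspace. It retains the optimal worst-case bound up to an additive logarithm. Its complexity is polylogarithmic in $1/\epsilon$ if the objective has growth of degree $2+\nu$ away from an unknown subspace of fixed dimension. We count only oracle calls and assume that auxiliary problems are solved exactly. A lower bound for deterministic methods shows that the main term is sharp up to logarithms and a factor $(s+1)^{\nu/(4+3\nu)}$.

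**Key words.** composite minimization, second-order methods, Hölder condition, universal methods, Kolmogorov widths, global complexity bounds

**AMS subject classifications.** 49M15, 90C25, 90C60

## 1. Introduction

### 1.1. Motivation

Grapiglia and Nesterov [11] accelerated regularized Newton methods (RNMs) for composite convex problems with a $\nu$-Hölder continuous Hessian. Their schemes need $\mathcal O(\epsilon^{-1/(2+\nu)})$ iterations when $\nu$ is known, and $\mathcal O(\epsilon^{-2/[3(1+\nu)]})$ iterations when it is not. For known $\nu$, they also obtained a linear rate when the simple term is uniformly convex of degree $2+\nu$ with a known parameter.

The optimal order is now known to be
$$\big(HR^{2+\nu}/\epsilon\big)^{\beta},\qquad \beta=\frac{2}{4+3\nu}. \tag{1.1}$$
It was reached up to logarithms in [18] for $\nu=1$ and in [20] for general $\nu$. The logarithms were removed in [5, 14], and the method of [5] for smooth problems does not use $\nu$. For the lower bound with $\nu=1$, see [1]. Sharp rates under uniform convexity are established in [3, 4, 20]. Recent work saves Hessian evaluations [21], exploits a third derivative [8], or exploits a feasible set of known shape, such as the $\ell_1$-ball [16].

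The bound (1.1) does not distinguish a level set that is long in one direction from one that is long in all directions. Also, a single flat direction invalidates the bounds based on uniform convexity. For example, let
$$f(x)=f_0(x)+2\sigma\|Px\|^3, \tag{1.2}$$
where $\sigma>0$, $f_0$ is convex with Lipschitz Hessian, and $P$ is an unknown orthogonal projector with a one-dimensional kernel. For this function, (1.1) gives $\mathcal O(\epsilon^{-2/7})$ calls, while the standard bounds for cutting-plane methods are proportional to the dimension of the space.

In this paper we replace $R$ in (1.1) by the thickness of the current level set around an unknown $s$-dimensional subspace. The price is a factor $s+1$ and logarithms (Theorem 4.1). The assumptions on the objective are those of [11], but the method needs a bound $R$ as input. For $\nu=1$, one and the same method has the following guarantees, none of which involves the dimension of the space.

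| Additional property, unknown to the method | Oracle calls |
|---|---|
| none | $\mathcal O((HR^3/\epsilon)^{2/7})$ plus a logarithm |
| residual $\ge\sigma\operatorname{dist}(x,A)^3$, $A$ affine, $\dim A\le s$ | $\tilde{\mathcal O}((s+1)[1+(H/\sigma)^{2/7}])$ |
| at most $s$ eigenvalues of $\nabla^2f(x^*)$ are below $\mu>0$ | $\tilde{\mathcal O}((s+1)[1+(HR/\mu)^{4/7}])$ |
| Kolmogorov $s$-widths of the initial level set are at most $D(s+1)^{-\gamma}$ | $\tilde{\mathcal O}(1+(HD^3/\epsilon)^{1/(3\gamma)})$ |

The first line is the known order. The second covers (1.2), by [19, Lemma 4]. To our knowledge, the estimate in terms of the thickness of the level sets is new.

The closest precedent concerns quadratic functions: the conjugate gradient method pays only logarithmically for the size of a few isolated small eigenvalues [2]. For nonquadratic functions, [13] treats sums of noninteracting components on unknown subspaces. In [10], a cutting-plane method on a known small block of variables is combined with a fast method on the other block. The first-order cutting-plane method of [9] enlarges its working subspace as it runs. We assume neither separability nor a known splitting.

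Several of our tools are borrowed. The inner procedure combines acceleration by minimization over small balls [6], accelerated level methods [15], and contraction of the objective [7]. The alternative between a descent step and a deep cut also drives the first-order method of [17]. The outer procedure builds on the center-of-gravity method of Levin and Newman. The new ingredient is a search over scales which either produces a cut in the current subspace or discovers a missing long direction of the level set.

### 1.2. Contents

Section 2 states the problem and defines thin sets. Section 3 analyzes a scheme with one parameter, which can be chosen when the problem constants are known. Section 4 removes this parameter and contains the main theorem. The lower bound is proved in section 5. Three auxiliary results are collected in the appendix.

### 1.3. Notation and generalities

We work in a finite-dimensional Euclidean space $\mathbb E$, identified with its dual. This covers the norms $\langle Bx,x\rangle^{1/2}$ of [11] after a change of variables. The closed ball with center $a$ and radius $r$ is $\mathcal B(a,r)$, and $P_V$ is the orthogonal projector onto a subspace $V$. The exponent $\beta\in[2/7,1/2]$ is always the one in (1.1). In our results, $\mathcal O$ hides absolute constants. The symbol $\tilde{\mathcal O}$ also hides logarithmic factors, which are specified in section 4.

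## 2. Problem statement

Consider the problem
$$\tilde f^*=\min_{x\in\mathbb E}\big\{\tilde f(x)\equiv f(x)+\varphi(x)\big\}, \tag{2.1}$$
where $f$ is convex and twice differentiable, and $\varphi$ is proper, closed, and convex. An oracle call returns $f$, $\nabla f$, and $\nabla^2f$ at one point. For $\nu\in[0,1]$, put
$$H_f(\nu)=\sup\Big\{\frac{\|\nabla^2f(x)-\nabla^2f(y)\|}{\|x-y\|^\nu}:\ x,y\in\operatorname{dom}\varphi,\ x\ne y\Big\}.$$
Throughout, $(\nu,H)$ is any pair with $0<H<\infty$ and $H_f(\nu)\le H$.

We are given $x_0\in\operatorname{dom}\varphi$ and $R>0$ such that $\|x_0-x^*\|\le R$ for some solution $x^*$. Adding the indicator of $\mathcal B(x_0,R)$ to $\varphi$ preserves $x^*$ and does not increase $H_f(\nu)$. Hence we assume that
$$\operatorname{dom}\varphi\subseteq\mathcal B(x_0,R). \tag{2.2}$$
We also use a positive number $\Delta_0\ge\tilde f(x_0)-\tilde f^*$. One can always take
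$$\Delta_0=\varphi(x_0)-\min_u\{\langle\nabla f(x_0),u-x_0\rangle+\varphi(u)\};$$
if this number is zero, then $x_0$ is optimal.

Computations that do not call the oracle are performed exactly and are not counted. They consist of convex problems involving $\varphi$ and the computation of centers of gravity.

Denote the level sets by
$$\mathcal L(\Delta)=\{x:\ \tilde f(x)\le\tilde f^*+\Delta\}.$$
The universal bound in [11] involves the radius of such a set. We use a finer characteristic.

**Definition 2.1.** *A set $X$ is $(s,w)$-thin if there is a linear subspace $S$ with $\dim S\le s$ such that*
$$\operatorname{dist}(x-y,S)\le 2w+\tfrac14\|x-y\|\qquad\forall x,y\in X. \tag{2.3}$$

The Kolmogorov $s$-width of $X$ is the least $w$ such that $X$ lies within distance $w$ of an affine subspace of dimension at most $s$. A set whose $s$-width is at most $w$ is $(s,w)$-thin, even without the last term in (2.3). In particular, by (2.2), every level set is $(s,R)$-thin for all $s\ge0$.

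By convexity, $\mathcal L(c\Delta)\subseteq x^*+c(\mathcal L(\Delta)-x^*)$ for $c\ge1$. Therefore,
$$\mathcal L(\Delta)\text{ is }(s,w)\text{-thin}\quad\Longrightarrow\quad\mathcal L(c\Delta)\text{ is }(s,cw)\text{-thin}. \tag{2.4}$$

Our *Newton step* of radius $\delta>0$ from $y\in\operatorname{dom}\varphi$ is $x^+=y+h$, where
$$h\in\operatorname*{Argmin}_{\|d\|\le\delta}\Big\{\langle\nabla f(y),d\rangle+\tfrac12\langle\nabla^2f(y)d,d\rangle+\varphi(y+d)\Big\}. \tag{2.5}$$
Since $d=0$ is strictly feasible, there is a multiplier $\lambda\ge0$ such that
$$-\nabla f(y)-\nabla^2f(y)h-\lambda h\in\partial\varphi(x^+),\qquad\lambda(\delta-\|h\|)=0. \tag{2.6}$$
Thus $x^+$ is a regularized Newton point with parameter $\lambda$. We associate with it the vectors
$$e=\nabla f(x^+)-\nabla f(y)-\nabla^2f(y)h,\qquad g=e-\lambda h\in\partial\tilde f(x^+). \tag{2.7}$$
One Newton step costs two oracle calls.

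## 3. Numerical scheme for known parameters

Fix a point $\bar x$, a number $\Delta>0$ with $\tilde f(\bar x)-\tilde f^*\le\Delta$, and an integer $T\ge1$. Our goal in this section is to find a point with residual at most $7\Delta/8$. Write
$$E(x)=\tilde f(x)-\tilde f(\bar x),\qquad U=\{u:\ E(u)\le-\Delta/2\}.$$
It suffices either to find $x$ with $E(x)\le-\Delta/8$ or to prove that $U$ is empty. We maintain a compact convex set $\Omega$ such that
$$U\subseteq\Omega\subseteq\operatorname{dom}\varphi. \tag{3.1}$$

### 3.1. Probing a ball

Let $\rho>0$, put $\rho_i=2^i\rho$, and let $W$ be a closed convex set. The following procedure examines the part of $W$ in a ball of radius $42\rho_i$. It first contracts the ball towards $\bar x$ by the factor $2^{-i}$, so its cost does not depend on $i$.

**Algorithm 1.** Probe$(i,a)$, for an integer $i\ge0$ and a point $a\in\mathbb E$.

**Step 0.** Set $\tau=2^{-i}$, $\alpha=1/T$, $\delta=\rho T^{-3/2}$, $C=W\cap\mathcal B(a,42\rho_i)$, and $x=\bar x$.

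**Step 1.** If $\Omega\cap C=\emptyset$, return EMPTY. Otherwise, let $z$ be the projection of $a$ onto $\Omega\cap C$. Compute $x^+,e,g$ by (2.5)–(2.7) at
$$y=(1-\alpha)x+\alpha\big(\bar x+\tau(z-\bar x)\big).$$

**Step 2.** If $8T\delta\|e\|>\Delta$, return FAILURE.

**Step 3.** If
$$E(x^+)\le(1-\alpha)E(x)+\alpha(1-2\tau)\Delta/4, \tag{3.2}$$
set $x:=x^+$ (a *serious step*). Otherwise, make the *cut*
$$\Omega:=\Omega\cap\big\{u:\ \langle g,z-u\rangle\ge\rho_iT^{-1/2}\|g\|\big\}, \tag{3.3}$$
with the convention that $\Omega:=\emptyset$ if $g=0$.

**Step 4.** If fewer than $T$ serious steps have been made, go to Step 1. Otherwise, return the *witness*
$$q=\bar x+\frac{x-\bar x}{\theta\tau},\qquad\theta=1-(1-\alpha)^T.$$

**Lemma 3.1.** *Algorithm 1 preserves (3.1) and stops after at most $1800T$ Newton steps. If it returns FAILURE, then*
$$8H\rho^{2+\nu}>\Delta T^{1/\beta}. \tag{3.4}$$
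*If it returns a witness $q$, and $\Omega_{\r in}$ denotes the set $\Omega$ at the start of the call, then*
$$\operatorname{dist}(q,\Omega_{\r in}\cap C)\le\rho_i,\qquad E\big(\bar x+\tfrac\tau2(q-\bar x)\big)\le(1-2\tau)\frac\Delta8. \tag{3.5}$$

*Proof.* The points $x,z,y,x^+$ all belong to $\operatorname{dom}\varphi$. Suppose that a cut is made, and let $u\in U$. The point $u_\tau=\bar x+\tau(u-\bar x)$ satisfies $E(u_\tau)\le-\tau\Delta/2$. Moreover, $(1-\alpha)x+\alpha u_\tau=y+\alpha\tau(u-z)$. By convexity,
$$(1-\alpha)E(x)-\frac{\alpha\tau\Delta}{2}\ \ge\ E(x^+)+\langle g,y-x^+\rangle+\alpha\tau\langle g,u-z\rangle.$$
Lemma A.1 and Step 2 give $\langle g,y-x^+\rangle\ge\delta\|g\|-\alpha\Delta/4$. Since (3.2) is violated, we obtain
$$\alpha\tau\langle g,z-u\rangle>\delta\|g\|.$$
As $\delta/(\alpha\tau)=\rho_iT^{-1/2}$, the cut retains $u$. If $g=0$, the same inequality shows that $U=\emptyset$. Hence (3.1) is preserved.

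Let $z'$ be the projection computed after a cut at $z$. By (3.3), $\|z'-z\|\ge\rho_iT^{-1/2}$. Since $z'$ belongs to the set onto which $a$ was previously projected,
$$\|z'-a\|^2\ge\|z-a\|^2+\rho_i^2/T.$$
All these squared distances are at most $42^2\rho_i^2$, so there are at most $1764T+1$ cuts. There are also at most $T$ serious steps and one failed step. This proves the bound on the number of steps.

In case of failure, Lemma A.1 gives
$$\Delta<8TH\delta^{2+\nu}=8H\rho^{2+\nu}T^{-1/\beta},$$
which is (3.4).

Finally, a serious step has the form
$$x^+-\bar x=(1-\alpha)(x-\bar x)+\alpha\tau(\hat z-\bar x),\qquad\|\hat z-z\|\le\frac{\delta}{\alpha\tau}\le\rho_i.$$
After $T$ such steps, $q$ is a convex combination of the points $\hat z$. The corresponding points $z$ lie in the convex set $\Omega_{\r in}\cap C$, which proves the first part of (3.5). By (3.2), the final point satisfies $E(x)\le\theta(1-2\tau)\Delta/4$. Since $\theta>1/2$ and
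$$\bar x+\tfrac\tau2(q-\bar x)=\bar x+\frac{x-\bar x}{2\theta},$$
the second part follows by convexity. ∎

### 3.2. Discovering the long directions

We keep a subspace $V$ spanned by the directions discovered so far, and we run the center-of-gravity method in $V$. To make a cut there, we must remove from $\Omega$ a whole cylinder $W$, which is unbounded along $V^\perp$.

To do this, we first follow witnesses towards smaller scales until some ball is excluded. We then double that ball repeatedly. Either the whole cylinder is excluded, or we find a second witness far from the first. In the latter case, the two witnesses define a long chord of a level set that is almost orthogonal to $V$.

**Algorithm 2.** Accelerated RNM with subspace discovery, for given $\bar x,\Delta,T$.

**Step 0.** Set $V=\{0\}$, $\ell=0$, and
$$\Omega=\{u:\ \langle\nabla f(\bar x),u-\bar x\rangle+\varphi(u)\le\varphi(\bar x)\}.$$

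**Step 1.** If $\Omega=\emptyset$, return $\bar x$. Otherwise, set $\rho=2^{-\ell}R$ and compute the center of gravity $c$ of
$$Y=P_V\Omega+\big(V\cap\mathcal B(0,\rho)\big)\subset V.$$
Set $W=\{u:\|P_Vu-c\|\le\rho\}$ and $a=x_0$.

**Step 2.** For $i=\ell,\ell-1,\dots,0$, call Probe$(i,a)$.

- If it returns a witness $q$ and $i>0$, set $a:=q$ and continue.
- If it returns a witness $q$ and $i=0$, return $(\bar x+q)/2$.
- If it returns EMPTY, go to Step 3 with the current $i$ and $a$.

**Step 3.** For $j=i+1,\dots,\ell$, call Probe$(j,a)$. At the first witness $q$, set $V:=V+\operatorname{span}\{q-a\}$ and go to Step 1. If no witness is found, go to Step 1 with $V$ unchanged.

Whenever a probe returns FAILURE, set $\ell:=\ell+1$ and go directly to Step 1. Cuts are never discarded.

For an integer $s\ge0$ and $0<w\le R$, define
$$\Lambda(s,w)=1+\log_2\frac{(s+1)R}{w},\qquad M(s,w)=12(s+1)\Lambda(s,w)^2. \tag{3.6}$$

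**Theorem 3.2.** *For every $T\ge1$, any point returned by Algorithm 2 has residual at most $7\Delta/8$. Suppose, in addition, that $\mathcal L(\Delta)$ is $(s,w)$-thin, where $0<w\le R$, and that*
$$T\ge\big(64Hw^{2+\nu}/\Delta\big)^\beta. \tag{3.7}$$
*Then $\dim V\le2s$ throughout, and the algorithm stops after at most $M(s,w)$ probes.*

*Proof.* The initial set $\Omega$ is compact and convex, and it satisfies (3.1) by convexity of $f$. If the algorithm stops in Step 1, then $x^*\notin U$, so the residual of $\bar x$ is less than $\Delta/2$. If it stops in Step 2, then (3.5) with $\tau=1$ gives a decrease of at least $\Delta/8$. This proves the first assertion.

Call one pass through Steps 1–3 with $\Omega\ne\emptyset$ at its start a *sweep*. A sweep that does not return a point ends in one of three ways: a *failure*, a *discovery* (Step 3 finds a witness), or an *exclusion* (Step 3 finds none). We count these events separately. Write $\Lambda=\Lambda(s,w)$.

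*Failures.* By (3.4) and (3.7), a failure implies $\rho^{2+\nu}>8w^{2+\nu}$, and hence $\rho>2w$. Initially $\rho=R\ge w$. Therefore,
$$\rho\ge w,\qquad\ell\le\log_2(R/w)\le\Lambda-1 \tag{3.8}$$
at all times. In particular, there are at most $\Lambda-1$ failures.

*Discoveries.* Consider a discovery at index $j$, and put $d=q-a$. The preceding probe established that
$$\Omega\cap W\cap\mathcal B(a,21\rho_j)=\emptyset.$$
By (3.5), $q$ lies within distance $\rho_j$ of this same set $\Omega\cap W$. Hence $\|d\|\ge20\rho_j$.

The point $a$ is a witness obtained at index $i+1\le j$. Thus both $a$ and $q$ lie within distance $\rho_j$ of $W$, and
$$\|P_Vd\|\le2\rho+2\rho_j\le4\rho_j\le\|d\|/5. \tag{3.9}$$

By (3.5) and convexity, the points $\bar x+2^{-j-1}(a-\bar x)$ and $\bar x+2^{-j-1}(q-\bar x)$ belong to $\mathcal L(9\Delta/8)$. By (2.4), this set satisfies (2.3) with $9w/8$ in place of $w$, for a fixed subspace $S$ of dimension at most $s$. Using (3.8), we get
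$$\operatorname{dist}(d,S)\le\tfrac92\,2^jw+\tfrac14\|d\|\le\tfrac92\rho_j+\tfrac14\|d\|\le\tfrac{19}{40}\|d\|.$$
For $v=d-P_Vd$, inequality (3.9) now gives
$$\|v\|^2\ge\tfrac{24}{25}\|d\|^2,\qquad\operatorname{dist}(v,S)^2\le\big(\tfrac{27}{40}\big)^2\|d\|^2\le\tfrac12\|v\|^2.$$
So each discovery adds to $V$ a unit vector $\hat v\perp V$ with $\|P_S\hat v\|^2\ge1/2$. After $t$ discoveries these vectors are orthonormal, and
$$\frac t2\le\sum_{m=1}^t\|P_S\hat v_m\|^2\le\operatorname{tr}P_S\le s.$$
Hence there are at most $2s$ discoveries, and $\dim V\le2s$.

*Exclusions.* An exclusion ends with $\Omega\cap W\cap\mathcal B(a,42R)=\emptyset$. By (2.2) and (3.5), $\|a-x_0\|\le2R$, so this ball contains $\Omega$. Consequently,
$$\Omega\cap W=\emptyset. \tag{3.10}$$
If $V=\{0\}$, then $W=\mathbb E$, so $\Omega$ is empty and the algorithm stops.

At the start of each sweep, let $t=\dim V$ and
$$\Phi=\ln\frac{\operatorname{vol}_tY}{(4R)^t},$$
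where $\operatorname{vol}_0\{0\}=1$. Initially $\Phi=0$. Shrinking $\Omega$ or halving $\rho$ does not increase $\Phi$. Neither does a discovery, because the new set $Y$ is contained in the product of the old one and an interval of length $2R+2\rho\le4R$.

Suppose that an exclusion is followed by another sweep. Then $t\ge1$. By (3.10), the new set $Y$ is a convex subset of the old one that does not contain $c$. By Lemma A.3, $\Phi$ decreases by at least $-\ln(1-1/\mathrm e)>\frac12\ln2$.

On the other hand, $Y$ contains a $t$-dimensional ball of radius $\rho\ge w$, and hence a cube with side $2w/\sqrt t$. For $1\le t\le2s$, this gives
$$\Phi\ge-t\ln\frac{2\sqrt t\,R}{w}\ge-2s\Lambda\ln2.$$
Thus at most $4s\Lambda$ exclusions are followed by another sweep.

Altogether, the number of sweeps is at most
$$1+(\Lambda-1)+2s+4s\Lambda\le6(s+1)\Lambda.$$
Each sweep uses at most $2\ell+1\le2\Lambda$ probes. ∎

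## 4. Universal accelerated scheme

Algorithm 2 uses neither $s$ nor $S$. The constants $\nu,H,w$ are needed only to choose $T$, and the output is valid for every $T$. We can therefore search for $T$, limiting the number of probes in each attempt.

**Algorithm 3.** Universal accelerated RNM.

**Step 0.** Given $x_0$, $R$, and $\Delta_0$, set $k=0$.

**Step 1.** For $m=0,1,2,\dots$, and for $j=0,\dots,m$, run Algorithm 2 from its Step 0 with
$$\bar x=x_k,\qquad\Delta=\Delta_k,\qquad T=2^{m-j}.$$
Abandon the run if it requests more than $b_j=\lceil2^j/(j+1)^2\rceil$ probes. As soon as a run returns a point, call it $x_{k+1}$ and go to Step 2.

**Step 2.** Set $\Delta_{k+1}=7\Delta_k/8$ and $k:=k+1$, and go to Step 1.

**Theorem 4.1.** *Under the assumptions of section 2, every iteration of Algorithm 3 is finite, and*
$$\tilde f(x_k)-\tilde f^*\le\Delta_k=(7/8)^k\Delta_0.$$
*Let $\nu\in[0,1]$ and $H_f(\nu)\le H$, and suppose that $\mathcal L(\Delta_k)$ is $(s,w)$-thin with $0<w\le R$. Then iteration $k$ makes at most*
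$$\mathcal O\left(M\ln^2M\,\left[1+\Big(\frac{Hw^{2+\nu}}{\Delta_k}\Big)^{\frac2{4+3\nu}}\right]\right),\qquad M=12(s+1)\Big(1+\log_2\frac{(s+1)R}w\Big)^2, \tag{4.1}$$
*oracle calls. This estimate holds simultaneously for all such $\nu,H,s,w$.*

*Proof.* Assume inductively that the residual of $x_k$ is at most $\Delta_k$. By Lemma 3.1, the number of Newton steps made for a fixed value of $m$ is at most
$$1800\sum_{j=0}^m2^{m-j}b_j\le1800\cdot2^m\sum_{j\ge0}\Big(\frac1{(j+1)^2}+2^{-j}\Big)\le7200\cdot2^m. \tag{4.2}$$

Let $T_*\ge1$ be the least power of two satisfying (3.7) with $\Delta=\Delta_k$. Since $\beta\le1/2$,
$$T_*\le1+16\big(Hw^{2+\nu}/\Delta_k\big)^\beta.$$
Let $j_*$ be the least index with $b_{j_*}\ge M$. Then $2^{j_*-1}<Mj_*^2$. Hence $j_*=\mathcal O(\ln M)$ and $2^{j_*}=\mathcal O(M\ln^2M)$.

By Theorem 3.2, Step 1 ends no later than at $m=j_*+\log_2T_*$. Summing (4.2) up to this value gives (4.1). The pair $(s,w)=(0,R)$ is always admissible, so the iteration is finite. Whichever run succeeds, its output has residual at most $7\Delta_k/8$. This completes the induction. ∎

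Fix $0<\epsilon<\Delta_0$ and put $K=\lceil\log_{8/7}(\Delta_0/\epsilon)\rceil$. Then $x_K$ is a certified $\epsilon$-solution. Let $N(\epsilon)$ be the number of oracle calls used to compute it.

**Corollary 4.2.** *Without further assumptions,*
$$N(\epsilon)=\mathcal O\big(K+(HR^{2+\nu}/\epsilon)^\beta\big).$$

*Proof.* Take $s=0$ and $w=R$ in (4.1), so that $M=12$, and sum the geometric series. ∎

**Corollary 4.3.** *Algorithm 3 has the following guarantees.*

*(a) Suppose that $\tilde f(x)-\tilde f^*\ge\sigma\operatorname{dist}(x,A)^p$ on $\operatorname{dom}\varphi$, where $\sigma>0$, $p\ge1$, and $A$ is an affine subspace of dimension at most $s$. Then*
$$N(\epsilon)=\tilde{\mathcal O}\big((s+1)(1+\kappa^\beta)\big),\qquad
\kappa=\begin{cases}HR^{2+\nu-p}/\sigma,&p\le2+\nu,\\[2pt] (H/\epsilon)(\epsilon/\sigma)^{(2+\nu)/p},&p\ge2+\nu.\end{cases}$$

*(b) Suppose that $\nu>0$ and that at most $s$ eigenvalues of $\nabla^2f(x^*)$ are smaller than $\mu>0$. Then*
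$$N(\epsilon)=\tilde{\mathcal O}\Big((s+1)\big(1+16HR^\nu/\mu\big)^{\beta(1+\nu)/\nu}\Big).$$

*(c) Suppose that, for some $D,\gamma>0$ and every $s\ge0$, the Kolmogorov $s$-width of $\mathcal L(\Delta_0)$ is at most $D(s+1)^{-\gamma}$. Then*
$$N(\epsilon)=\tilde{\mathcal O}\Big(1+\big(HD^{2+\nu}/\epsilon\big)^{\frac1{\gamma(2+\nu)}}\Big).$$

*In each case the hidden factor is $\mathcal O(K\Lambda^2\ln^2M)$, with (3.6) evaluated at the pair $(s,w(\epsilon))$ given in the proof.*

*Proof.* In each case we give a nondecreasing function $w(\Delta)\le R$ such that $\mathcal L(\Delta)$ is $(s,w(\Delta))$-thin for $\epsilon\le\Delta\le\Delta_0$. We then bound $Hw(\Delta)^{2+\nu}/\Delta$ on this interval. The claims follow by summing (4.1) over $k<K$.

(a) Take $w(\Delta)=\min\{R,(\Delta/\sigma)^{1/p}\}$. If $p\le2+\nu$, then $w(\Delta)^{2+\nu}\le R^{2+\nu-p}\Delta/\sigma$. If $p\ge2+\nu$, then $(\Delta/\sigma)^{(2+\nu)/p}/\Delta$ is nonincreasing in $\Delta$. In both cases, $Hw(\Delta)^{2+\nu}/\Delta\le\kappa$.

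(b) Take $w(\Delta)=\min\{R,\sqrt{2\Delta/(\vartheta\mu)}\}$, with $\vartheta$ from Lemma A.2. For $\chi=HR^\nu/\mu$,
$$\frac{Hw(\Delta)^{2+\nu}}\Delta\le\frac{2\chi}{\vartheta}=\max\big\{2\chi,\,4\chi(16\chi)^{1/\nu}\big\}\le(1+16\chi)^{1+1/\nu}.$$

(c) Take $s+1=\lceil(HD^{2+\nu}/\epsilon)^{1/[\gamma(2+\nu)]}\rceil$ and $w(\Delta)=\min\{R,D(s+1)^{-\gamma}\}$. Then $Hw(\Delta)^{2+\nu}/\Delta\le1$. ∎

**Remark 4.4.** Part (a) imposes no growth condition along $A$. Nevertheless, for fixed $s$ and $p\ge2+\nu$, it gives up to logarithms the rates known for uniformly convex functions [3, 4, 20]. Part (c) has a smaller exponent than (1.1) whenever $\gamma>(4+3\nu)/(4+2\nu)$.

**Remark 4.5.** Suppose that (a) holds with $A=\{x^*\}$ and $p=2+\nu$, and that $p$ and $\sigma$ are known, as in the linearly convergent case of [11]. At iteration $k$ we may then use $\mathcal B(x_k,(\Delta_k/\sigma)^{1/p})$ in place of $\mathcal B(x_0,R)$. This gives $M=12$ and recovers the known linear rate $N(\epsilon)=\mathcal O(K[1+(H/\sigma)^\beta])$.

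## 5. A lower bound

We now show that the dimension $s$ must enter the complexity as a multiplicative factor. We use a chain function and a resisting oracle, as in [1], and estimate the widths of the initial level set.

**Theorem 5.1.** *Let $\nu\in[0,1]$ and $H,w>0$, and let $s\ge0$ and $k\ge s+1$ be integers. Put*
$$\Delta=\frac H{12}\Big(\frac{(s+1)w}8\Big)^{2+\nu}k^{-1/\beta}. \tag{5.1}$$
*For every deterministic method making at most $k$ oracle calls in $\mathbb R^{4k}$, there is a problem (2.1) with $\varphi=0$, $x_0=0$, and $H_f(\nu)\le H$ such that:*

1. *$f(0)-f^*=\Delta$ and $\|x^*\|\le(s+1)w$;*
2. *the Kolmogorov $s$-width of $\mathcal L(\Delta)$ is at most $w$;*
3. *the output of the method has residual at least $\Delta/2$.*

*Proof.* Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(t)=\min\{1,|t|\}$. Thus $\psi(t)=|t|^3/6$ for $|t|\le1$, and $\psi(t)=t^2/2-|t|/2+1/6$ otherwise. The function $\psi''$ is $\nu$-Hölder with constant one. The function $\psi(t)-t/2$ attains its minimum $-1/3$ at $t=1$, and
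$$\psi(t)-|t|/2\ge t^2/4-1. \tag{5.2}$$

Let $n=2k$, and let $v_1,\dots,v_n,u_1,\dots,u_n$ be an orthonormal basis. Write
$$\xi_i=\langle v_i,x\rangle,\qquad\xi_{n+1}=0,\qquad d_i=\xi_i-\xi_{i+1},\qquad\eta_i=\langle u_i,x\rangle,$$
and define
$$G(x)=\sum_{i=1}^n\big[\psi(d_i)-d_i/2+\psi(\eta_i)\big].$$
This function is convex, and its linear part is $-\xi_1/2$. The map $x\mapsto(d,\eta)$ has norm at most two, so $H_G(\nu)\le2^{2+\nu}\le8$. The minimum of $G$ equals $-n/3$. It is attained at $d_i=1$, $\eta_i=0$, which is a point of norm at most $n^{3/2}$.

Let us estimate the width of $\{x:G(x)\le0\}$. By (5.2), $\|d\|^2+\|\eta\|^2\le8n$ on this set. Split $\{1,\dots,n+1\}$ into $s+1$ consecutive blocks, each with at most $1+n/(s+1)$ elements. Let $S$ consist of the points for which $\eta=0$ and $\xi$ is constant on every block. Since $\xi_{n+1}=0$, we have $\dim S=s$.

Replace each $\xi_i$ by the last value in its block, and replace $\eta$ by zero. The Cauchy–Schwarz inequality gives
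$$\operatorname{dist}(x,S)^2\le\Big(\frac n{s+1}\Big)^2\|d\|^2+\|\eta\|^2\le\frac{8n^3}{(s+1)^2}=\Big(\frac{8k^{3/2}}{s+1}\Big)^2.$$
Consequently, the function
$$f(x)=\frac H8\,b^{2+\nu}G(x/b),\qquad b=\frac{(s+1)w}{8k^{3/2}},$$
satisfies $H_f(\nu)\le H$ and has properties 1 and 2.

It remains to choose the basis. We may assume that the method makes exactly $k$ queries $y_1,\dots,y_k$ and outputs $y_{k+1}$. When $y_j$ is announced, choose a unit vector $u_j$, orthogonal to all vectors already chosen, such that
$$y_j\in\operatorname{span}\{v_1,\dots,v_{j-1},u_1,\dots,u_j\}.$$
Then choose a unit vector $v_j$ orthogonal to this span. After $j=k+1$, complete the basis arbitrarily.

At $y_j$ we have $d_i=0$ for $i\ge j$ and $\eta_i=0$ for $i>j$. Since $\psi,\psi',\psi''$ vanish at zero, the oracle's answer depends only on the vectors with indices at most $j$. The construction is therefore consistent. At the output, $d_i=0$ for all $i>k$. Each of these $k=n/2$ terms of $G$ exceeds its minimum by at least $1/3$, which proves property 3. ∎

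The conclusion is unchanged if we add the indicator of $\mathcal B(0,R)$ with $R=(s+1)w$. By (5.1), the lower bound $k$ is of order
$$(s+1)^{1-\frac{\nu}{4+3\nu}}\big(Hw^{2+\nu}/\Delta\big)^\beta.$$
On every problem with $H_f(\nu)\le H$ and properties 1 and 2, six iterations of Algorithm 3 with $\Delta_0=\Delta$ give a residual below $\Delta/2$. By (4.1), they cost $\tilde{\mathcal O}(k(s+1)^{\nu/(4+3\nu)})$ calls. Thus, in the range $k\ge s+1$, the bounds agree up to logarithms if $s$ is fixed or $\nu=0$. In general, they differ by at most a further factor $(s+1)^{1/7}$.

## 6. Conclusion

For composite convex problems with a Hölder continuous Hessian, the initial distance in the optimal complexity bound can be replaced by the thickness of the level sets around an unknown $s$-dimensional subspace. This costs a factor $s+1$ and logarithms. Given a bound on the initial distance, one method achieves this for all $s$ and all Hölder exponents.

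We have not closed the gap $(s+1)^{\nu/(4+3\nu)}$, and we do not claim that the logarithmic factors are optimal. The results concern oracle complexity; the cost of the auxiliary computations is left for future work.

## Appendix A. Auxiliary results

The first lemma is the only place where the proof of Theorem 4.1 uses the Hölder condition.

**Lemma A.1.** *The Newton step (2.5)–(2.7) satisfies*
$$\|e\|\le H\delta^{1+\nu},\qquad\langle g,y-x^+\rangle\ge\delta\|g\|-2\delta\|e\|.$$

*Proof.* The segment $[y,x^+]$ lies in $\operatorname{dom}\varphi$. The first inequality therefore follows from
$$e=\int_0^1\big(\nabla^2f(y+th)-\nabla^2f(y)\big)h\,dt.$$
By (2.6), $\lambda\|h\|^2=\delta\|\lambda h\|$. Hence
$$\langle g,-h\rangle=\delta\|e-g\|-\langle e,h\rangle\ge\delta\|g\|-2\delta\|e\|.\qquad∎$$

The next lemma derives thinness from the Hessian at one solution. It is the reason for the last term in (2.3).

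**Lemma A.2.** *Let $\nu>0$, and suppose that at most $s$ eigenvalues of $\nabla^2f(x^*)$ are smaller than $\mu>0$. Put*
$$\vartheta=\min\Big\{1,\ \frac1{2R}\Big(\frac\mu{16H}\Big)^{1/\nu}\Big\}.$$
*Then $\mathcal L(\Delta)$ is $\big(s,\sqrt{2\Delta/(\vartheta\mu)}\big)$-thin for every $\Delta>0$.*

*Proof.* Let $S$ be spanned by the eigenvectors with eigenvalues smaller than $\mu$. Take $x,y\in\mathcal L(\Delta)$ and put $d=x-y$. The points
$$x'=x^*+\vartheta(x-x^*),\qquad y'=x^*+\vartheta(y-x^*)$$
belong to $\mathcal L(\vartheta\Delta)\cap\mathcal B(x^*,2\vartheta R)$. On the segment joining them, $\nabla^2f\succeq\nabla^2f(x^*)-\frac\mu{16}I$. Together with convexity of $\varphi$, this gives
$$\vartheta\Delta\ \ge\ \frac{\tilde f(x')+\tilde f(y')}2-\tilde f\Big(\frac{x'+y'}2\Big)\ \ge\ \frac{\vartheta^2\mu}8\Big(\operatorname{dist}(d,S)^2-\frac{\|d\|^2}{16}\Big).$$
Thus $\operatorname{dist}(d,S)\le\sqrt{8\Delta/(\vartheta\mu)}+\|d\|/4$. ∎

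**Lemma A.3.** *Let $Y\subset\mathbb R^t$, $t\ge1$, be a convex body with center of gravity $c$. If $Y'\subseteq Y$ is closed and convex and $c\notin Y'$, then $\operatorname{vol}_tY'\le(1-1/\mathrm e)\operatorname{vol}_tY$.*

*Proof.* Grünbaum's theorem [12] states that every closed halfspace whose boundary passes through $c$ contains at least the fraction $1/\mathrm e$ of the volume of $Y$. By separation, one such halfspace is disjoint from $Y'$. ∎

## References

[1] Y. Arjevani, O. Shamir, and R. Shiff, *Oracle complexity of second-order methods for smooth convex optimization*, Math. Program., 178 (2019), pp. 327–360.

[2] O. Axelsson and G. Lindskog, *On the rate of convergence of the preconditioned conjugate gradient method*, Numer. Math., 48 (1986), pp. 499–523.

[3] C. S. Bai, *Tight lower bounds under matched high-order Hölder smoothness and uniform convexity*, arXiv:2611.05527, 2026.

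[4] C. S. Bai and B. Bullins, *Tight lower bounds under asymmetric high-order Hölder smoothness and uniform convexity*, ICLR, 2025.

[5] Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, and A. Sidford, *Optimal and adaptive Monteiro–Svaiter acceleration*, NeurIPS, 2022.

[6] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian, *Acceleration with a ball optimization oracle*, NeurIPS, 2020.

[7] N. Doikov and Yu. Nesterov, *Contracting proximal methods for smooth convex optimization*, SIAM J. Optim., 30 (2020), pp. 3146–3169.

[8] Y. Dorn, *Optimal oracle complexity of superfast convex methods*, arXiv:2612.25554, 2026.

[9] E. Gladin, *Dimension-adaptive accuracy certificates for convex optimization*, arXiv:2610.11448, 2026.

[10] E. Gladin, M. Alkousa, and A. Gasnikov, *Solving convex min-min problems with smoothness and strong convexity in one group of variables and low dimension in the other*, Autom. Remote Control, 82 (2021).

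[11] G. N. Grapiglia and Yu. Nesterov, *Accelerated regularized Newton methods for minimizing composite convex functions*, SIAM J. Optim., 29 (2019), pp. 77–99.

[12] B. Grünbaum, *Partitions of mass-distributions and of convex bodies by hyperplanes*, Pacific J. Math., 10 (1960), pp. 1257–1261.

[13] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, and H. Yuan, *Big-step-little-step: Efficient gradient methods for objectives with multiple scales*, COLT, 2022.

[14] D. Kovalev and A. Gasnikov, *The first optimal acceleration of high-order methods in smooth convex optimization*, NeurIPS, 2022.

[15] G. Lan, *Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization*, Math. Program., 149 (2015), pp. 1–45.

[16] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh, *The complexity of convex optimization with mismatched geometry*, arXiv:2609.32910, 2026.

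[17] D. Martínez-Rubio, B. Bullins, C. Guzmán, and M. Molina, *Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization*, arXiv:2609.21880, 2026.

[18] R. D. C. Monteiro and B. F. Svaiter, *An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods*, SIAM J. Optim., 23 (2013), pp. 1092–1125.

[19] Yu. Nesterov, *Accelerating the cubic regularization of Newton's method on convex problems*, Math. Program., 112 (2008), pp. 159–181.

[20] C. Song, Y. Jiang, and Y. Ma, *Unified acceleration of high-order algorithms under general Hölder continuity*, SIAM J. Optim., 31 (2021), pp. 1797–1826.

[21] X. Zhang, L. Chen, C. Liu, and J. Zhang, *Near-optimal convex optimization with lazy second-order oracles*, arXiv:2610.03222, 2026.
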